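\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\title{A short proof of passivity for POD-reduced quasilinear magneto-quasistatic coupled problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerler-Back, Reis and Stykel proved that a finite element model of the coupled quasilinear magneto-quasistatic equations remains passive when its conducting unknowns are reduced by proper orthogonal decomposition (POD). We give a short, self-contained proof of this theorem. As in their work, the non-conducting material is linear, the resistance matrix is positive definite, and the non-conducting block of the coupling matrix has full column rank. One block row and one block column of the system matrices show that the underlying ordinary differential equation is port-Hamiltonian, with ports that act only on the unreduced coordinates. Passivity then follows from the chain rule, without an auxiliary reduced differential-algebraic system. The same coordinates give short proofs of the index-one property, the condensed form and the passivity of the regularized finite element model.
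\end{abstract}

\section{Introduction}

At low frequencies, displacement currents can be dropped from Maxwell's equations. The resulting magneto-quasistatic (MQS) equations model devices such as transformers. They are quasilinear when the core saturates, and they exchange energy with an external circuit through the voltages and currents of the windings. For their solvability and passivity, see \cite{CRS,RS}.

The finite element method (FEM) turns these equations into a large differential-algebraic equation (DAE), which in 3D is usually singular. Its transformation into an ordinary differential equation (ODE) and its reduction by proper orthogonal decomposition (POD) were developed in \cite{KS17}, and the singular linear case was treated in \cite{KS19}. Kerler-Back, Reis and Stykel \cite{KRS} regularized the quasilinear model and proved that its POD reduction is passive \cite[Thm.~11]{KRS}. This is the theorem we reprove.

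The proof in \cite{KRS} introduces a second reduced model, a DAE with four block unknowns. Two of them are eliminated in order to identify this DAE with the POD model. The identification supplies new basis functions and a second output formula, which contains the time derivative of the state. The magnetic energy is then differentiated in the new basis, and the second output formula is used to estimate the result.

The last of these steps has a short general form. Egger \cite{Egger} showed, with nonlinear MQS equations as an example, that Galerkin approximations of gradient systems inherit the energy identity. Versions with ports are given in \cite{AS,AKS,BGZ}, and field/circuit coupling is treated in \cite{ECSW,ACPSS}. In the POD model, however, the current is eliminated first and a constant output matrix is projected afterwards. For a general trial space this can destroy passivity (Remark~\ref{rem:example}). An application of those results therefore still needs an identification as above.

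Our proof omits this identification. We observe that the ODE to be reduced is
\begin{equation}\label{eq:idea}
\dot x=-\cE^{-1}\nabla S(x)+Lu,\qquad y=L^T\nabla S(x),\qquad
L=\begin{bmatrix}0\\ G^{-1}\end{bmatrix},
\end{equation}
with positive definite matrices $\cE$ and $G$ and a function $S\ge0$. POD acts only on the coordinates in which $L$ vanishes. Hence the reduced model again has the form \eqref{eq:idea}, and the chain rule gives $\ddt S\le u^Ty$. No reduced DAE, reduced basis functions or second output formula are needed. The same observation gives the output equation of the unreduced model in one line, in place of the derivation by a condensed form and a reflexive inverse in \cite[Sect.~3.2]{KRS}.

Several ingredients are known. The storage function is the magnetic energy, as in \cite{RS,KRS}. The power balance for \eqref{eq:idea} is the standard one for port-Hamiltonian systems \cite{SJ}. DAE counterparts of our identities for the input and output matrices appear in \cite{KS19}, where they enter a frequency-domain proof of passivity in the linear case, and in \cite{KRS}, where they serve to construct the output matrix. The closest general result is that of Glas and Mu \cite[Thm.~3.1]{GM}: a suitably weighted Galerkin projection preserves port-Hamiltonian form if the trial space contains the image of the port matrix. Our projection step is an elementary instance of this principle. What we add is the direct verification of \eqref{eq:idea} for the quasilinear MQS model and the resulting proof, which relies on none of the theorems just cited.

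Section~\ref{sec:model} states the model and the notion of passivity. Section~\ref{sec:fem} constructs the ODE and establishes \eqref{eq:idea}. The main theorem is proved in Section~\ref{sec:pod}. Section~\ref{sec:dae}, which is not needed for that proof, recovers the results of \cite{KRS} on the unreduced FEM model, and Section~\ref{sec:concl} concludes. We do not treat the further approximation by discrete empirical interpolation in \cite[Sect.~5]{KRS}.

\medskip\noindent
{\bf Notations.} Vectors and matrices are real, $\|\cdot\|$ is the Euclidean norm, and $\im$ and $\ker$ denote image and kernel. Definite and semidefinite matrices are understood to be symmetric. Blocks of size zero are to be omitted.

\section{Model problem}\label{sec:model}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, split into a conducting part $\Omega_C$ and a non-conducting part $\Omega_I$. The magnetic vector potential $\bm A$, whose tangential trace on $\partial\Omega$ vanishes, and the currents $\bm i$ in $m$ windings satisfy
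\begin{equation}\label{eq:mqs}
\tfrac{\partial}{\partial t}(\sigma\bm A)
+\nabla\times\bigl(\nu(\cdot,\|\nabla\times\bm A\|)\nabla\times\bm A\bigr)=\chi\bm i,
\qquad
\ddt\int_\Omega\chi^T\bm A\dd\xi+R\bm i=u.
\end{equation}
The input $u$ is the vector of voltages, and the output is $y=\bm i$.

\begin{assumption}[Materials and windings]\label{ass:model}\
\begin{enumerate}[a)]
\item The conductivity $\sigma$ is a positive constant on $\Omega_C$ and zero on $\Omega_I$.
\item The reluctivity $\nu(\xi,\zeta)$ is a positive constant for $\xi\in\Omega_I$ and equals $\nu_C(\zeta)$ for $\xi\in\Omega_C$. The function $\nu_C:[0,\infty)\to(0,\infty)$ is bounded, and it is continuous on $(0,\infty)$.
\item The resistance matrix $R\in\R^{m\times m}$ is positive definite.
\item The winding function is $\chi=\nabla\times\gamma$, columnwise, for some $\gamma\in H^1(\Omega;\R^{3\times m})$.
\end{enumerate}
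\end{assumption}

This covers the setting of \cite{KRS}. There, $\zeta\mapsto\nu_C(\zeta)\zeta$ is strongly monotone and Lipschitz continuous, which gives b) for $\zeta>0$. The value $\nu_C(0)$ is always multiplied by zero in the equations, so it may be taken positive. Condition d) is the form in which \cite{KRS} uses that $\chi$ is divergence-free, see Remark~2\,b) there.

All systems below are finite-dimensional. By a solution we mean a trajectory for which the expressions under $\ddt$ are absolutely continuous, the equations hold almost everywhere, and $u,y\in L^2([0,T];\R^m)$. The final time $T>0$ and the initial value are arbitrary.

\begin{definition}[Passivity]
A system is \emph{passive} if there is a function $S$ of the state with values in $[0,\infty)$, called a \emph{storage function}, such that along every solution $x$ the map $t\mapsto S(x(t))$ is continuous and
\begin{equation}\label{eq:diss}
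S(x(t_1))-S(x(t_0))\le\int_{t_0}^{t_1}u^Ty\dd t,\qquad 0\le t_0\le t_1\le T.
\end{equation}
\end{definition}

If $S(0)=0$, then \eqref{eq:diss} also gives input-output passivity, that is, $\int_0^{t_1}u^Ty\dd t\ge0$ whenever $x(0)=0$.

\section{Properties of the FEM model}\label{sec:fem}

We first recall the FEM model and its ODE form from \cite{KRS}, checking that all inverses exist. We then show that the ODE has the form \eqref{eq:idea}.

\subsection{FEM discretization}

Let the columns of $\Phi=[\varphi_1,\dots,\varphi_n]$ be the edge element basis functions in $H_0(\mathrm{curl},\Omega)$, and put $\Psi=\nabla\times\Phi$. The Galerkin discretization of \eqref{eq:mqs} with $\bm A\approx\Phi a$ is
\begin{equation}\label{eq:fem}
\ddt M_\sigma a=-K(a)a+X\bm i,\qquad \ddt X^Ta=-R\bm i+u,\qquad y=\bm i,
\end{equation}
where
\[
M_\sigma=\int_\Omega\sigma\,\Phi^T\Phi\dd\xi,\qquad
K(a)=\int_\Omega\nu(\xi,\|\Psi a\|)\,\Psi^T\Psi\dd\xi,\qquad
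X=\int_\Omega\Phi^T\chi\dd\xi.
\]
Split $a$ into $a_1\in\R^{n_1}$ and $a_2\in\R^{n_2}$, where $a_2$ belongs to the basis functions that vanish on $\Omega_C$. By Assumption~\ref{ass:model}\,a) and b),
\[
M_\sigma=\begin{bmatrix}M_{11}&0\\0&0\end{bmatrix},\qquad
K(a)=\begin{bmatrix}K_{11}(a_1)&K_{12}\\K_{21}&K_{22}\end{bmatrix},\qquad
X=\begin{bmatrix}X_1\\X_2\end{bmatrix},
\]
and only $K_{11}$ depends on the state. The following conditions are also in force in \cite{KRS}, where they are needed to obtain the ODE form.

\begin{assumption}[Discretization]\label{ass:fem}
The matrix $M_{11}$ is positive definite, and $X_2$ has full column rank.
\end{assumption}

The matrix $K(a)$ is positive semidefinite with kernel $\{g:\Psi g=0\}$. Integration by parts gives $X=\int_\Omega\Psi^T\gamma\dd\xi$, so $X^T$ vanishes on this kernel. By semidefiniteness, the kernel contains $\{0\}\times\ker K_{22}$. Hence $\ker K_{22}\subset\ker X_2^T$, that is, $\im X_2\subset\im K_{22}$.

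The magnetic energy $H\ge0$ and its gradient are
\begin{equation}\label{eq:H}
H(a)=\int_\Omega\int_0^{\|\Psi a\|}\nu(\xi,\zeta)\zeta\dd\zeta\dd\xi,
\qquad \nabla H(a)=K(a)a.
\end{equation}
Indeed, as a function of $b=\Psi a$, the inner integral has the gradient $\nu(\xi,\|b\|)b$. This includes $b=0$, where the integral is $O(\|b\|^2)$. The gradient is continuous in $b$ and bounded by a constant times $\|b\|$. Dominated convergence thus gives $H\in C^1$ and the stated formula.

\subsection{Regularization and ODE form}

Let the columns of $\hat Y$ be a basis of $\im K_{22}$, the orthogonal complement of the curl-free vectors $a_2$. This is the matrix $\hat Y_{C_2}$ of \cite{KRS}. Since $\hat Y^T$ is injective on $\im\hat Y\supset\im X_2$, the matrix $G=(X_2^T\hat Y\hat Y^TX_2)^{1/2}$ is positive definite, and $Z=\hat Y^TX_2G^{-1}$ has orthonormal columns. Complete $Z$ to an orthogonal matrix $[Z,\,Y]$ and set
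\[
Z_2=\hat YZ,\qquad Y_2=\hat YY,\qquad
V=\begin{bmatrix}I_{n_1}&0\\0&Z_2\end{bmatrix},\qquad
Q=\begin{bmatrix}0\\Y_2\end{bmatrix}.
\]
Then $X_2^TZ_2=G$ and $X_2^TY_2=0$. The matrices
\begin{equation}\label{eq:DF}
D=Q^TK(a)Q=Y_2^TK_{22}Y_2,\qquad
F=Q^TK(a)V=Y_2^T[K_{21},\;K_{22}Z_2]
\end{equation}
are constant. Moreover, $D$ is positive definite, because the columns of $[Z_2,\,Y_2]$ are a basis of $\im K_{22}$.

Every $a$ has a unique decomposition $a=Vx+Qw+g$ with $g\in\{0\}\times\ker K_{22}$. The matrices $M_\sigma$ and $X^T$ annihilate $Q$ and $g$, and $K(a)=K(Vx)$ annihilates $g$. So $g$ drops out of \eqref{eq:fem}, and testing the first equation with such a vector gives $0=0$. Eliminating $\bm i$ and testing with $[V,\,Q]$ leaves
\begin{equation}\label{eq:reg}
\ddt\underbrace{\begin{bmatrix}\cE&0\\0&0\end{bmatrix}}_{\cE_r}\begin{bmatrix}x\\w\end{bmatrix}
=\underbrace{-\begin{bmatrix}V^TK(Vx)V&F^T\\F&D\end{bmatrix}}_{\cA_r(x)}\begin{bmatrix}x\\w\end{bmatrix}
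+\begin{bmatrix}\cB\\0\end{bmatrix}u,
\qquad y=R^{-1}u-\ddt\cB^Tx,
\end{equation}
where
\[
\cE=V^T(M_\sigma+XR^{-1}X^T)V,\qquad \cB=V^TXR^{-1}.
\]
Up to the orthogonal change of coordinates $\diag(I,[Z,\,Y])$, this is the regularized DAE of \cite{KRS}. Its second row says $w=-D^{-1}Fx$, which leads to the ODE form of \cite[Sect.~3.2]{KRS},
\begin{equation}\label{eq:ode}
\ddt\cE x=\cA(x)x+\cB u,\qquad y=\cC x,
\end{equation}
with
\begin{align*}
\cA(x)&=-V^TK(Vx)V+F^TD^{-1}F,\\
\cC&=G^{-1}Z_2^T\bigl(I-K_{22}Y_2D^{-1}Y_2^T\bigr)[K_{21},\;K_{22}Z_2].
\end{align*}
The factor $G^{-1}Z_2^T$ is written $\hat Z^T\hat Y_{C_2}^T$ in \cite{KRS}. We check in \eqref{eq:output} below that the outputs of \eqref{eq:reg} and \eqref{eq:ode} agree; the main theorem does not depend on this.

\subsection{Port-Hamiltonian structure of the ODE form}

\begin{theorem}\label{thm:structure}
Let Assumptions~\ref{ass:model} and~\ref{ass:fem} hold, and define
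\[
L=\begin{bmatrix}0\\G^{-1}\end{bmatrix}\in\R^{(n_1+m)\times m},\qquad
S(x)=H(Vx)-\tfrac12x^TF^TD^{-1}Fx.
\]
Then $\cE$ is positive definite, $S$ is a nonnegative $C^1$ function with $S(0)=0$, and
\begin{equation}\label{eq:structure}
\cB=\cE L,\qquad \cC=-L^T\cA(x),\qquad \cA(x)x=-\nabla S(x)\qquad\text{for all }x.
\end{equation}
\end{theorem}

\begin{proof}
We have $V^TM_\sigma V=\diag(M_{11},0)$ and $X^TV=[X_1^T,\,G]$. Hence $\cE L=V^TXR^{-1}=\cB$, and
\[
x^T\cE x=x_1^TM_{11}x_1+\|R^{-1/2}(X_1^Tx_1+Gx_2)\|^2
\]
is positive unless both blocks $x_1$, $x_2$ of $x$ vanish. The last $m$ rows of $-\cA(x)$ are
\[
Z_2^T[K_{21},\;K_{22}Z_2]-Z_2^TK_{22}Y_2D^{-1}F=G\,\cC,
\]
which is the second identity. The third follows from \eqref{eq:H}, as do $S\in C^1$ and $S(0)=0$. Finally, by \eqref{eq:H} and \eqref{eq:DF}, the function $w\mapsto H(Vx+Qw)$ has the gradient $Fx+Dw$, so
\begin{equation}\label{eq:quadratic}
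H(Vx+Qw)=H(Vx)+w^TFx+\tfrac12w^TDw.
\end{equation}
At $w=-D^{-1}Fx$ the right-hand side equals $S(x)$. Thus $S(x)\ge0$.
\end{proof}

\section{Passivity-preserving POD model reduction}\label{sec:pod}

Let $U\in\R^{n_1\times r}$ have full column rank. In POD, its columns are the leading left singular vectors of a matrix of snapshots of $a_1$. With $\tilde U=\diag(U,I_m)$, the reduced model of \cite[Sect.~4]{KRS} is
\begin{equation}\label{eq:pod}
\ddt Ez=A(z)z+Bu,\qquad y=Cz,
\end{equation}
where
\[
E=\tilde U^T\cE\tilde U,\qquad A(z)=\tilde U^T\cA(\tilde Uz)\tilde U,\qquad
B=\tilde U^T\cB,\qquad C=\cC\tilde U.
\]

\begin{theorem}[{\cite[Thm.~11]{KRS}}]\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:fem} hold. For every $U$ of full column rank, the reduced model \eqref{eq:pod} is passive. A storage function is $\tilde S(z)=S(\tilde Uz)$, and $\tilde S(0)=0$.
\end{theorem}

\begin{proof}
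The matrix $E$ is positive definite, and $L=\tilde U\tilde L$ with
$\tilde L=\left[\begin{smallmatrix}0\\G^{-1}\end{smallmatrix}\right]\in\R^{(r+m)\times m}$.
Hence \eqref{eq:structure} gives $B=E\tilde L$, $C=-\tilde L^TA(z)$ and $A(z)z=-\nabla\tilde S(z)$. With $p=\nabla\tilde S(z)$, system \eqref{eq:pod} therefore reads
\[
\dot z=-E^{-1}p+\tilde Lu,\qquad y=\tilde L^Tp.
\]
Every solution $z$ is absolutely continuous, and so is $\tilde S(z)$, since $\tilde S\in C^1$. Almost everywhere,
\begin{equation}\label{eq:balance}
\ddt\tilde S(z)=p^T\dot z=u^Ty-p^TE^{-1}p\le u^Ty.
\end{equation}
Integration over $[t_0,t_1]$ gives \eqref{eq:diss}, and $\tilde S\ge0=\tilde S(0)$ by Theorem~\ref{thm:structure}.
\end{proof}

\begin{remark}
Equation \eqref{eq:balance} contains the exact energy balance found in \cite{KRS}. By \eqref{eq:quadratic}, $\tilde S(z)$ is the magnetic energy of $a=(V-QD^{-1}F)\tilde Uz$, which is the storage function used there. The vector $d=\dot z-\tilde Lu=-E^{-1}p$ has the first block $\dot z_1$ and satisfies $B^Td=-y$. Since $E=\diag(U^TM_{11}U,0)+BRB^T$, the dissipated power is
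\[
p^TE^{-1}p=d^TEd=\dot z_1^TU^TM_{11}U\dot z_1+y^TRy,
\]
the sum of the eddy current losses and the losses in the windings.
\end{remark}

\begin{remark}
For 2D problems, let $\Phi$ be the row of Lagrange basis functions in $H_0^1(\Omega)$ and let $\Psi$ be the matrix of their gradients. Then $K(a)$ is positive definite, so one can take $\hat Y=I$, and Assumption~\ref{ass:model}\,d) is not needed. All proofs are unchanged.
\end{remark}

\begin{remark}\label{rem:example}
The proof uses the block form of $\tilde U$ only through $\im L\subset\im\tilde U$. Without this inclusion, Galerkin projection of a system satisfying \eqref{eq:structure} need not be passive. Take
\[
\cE=I_2,\qquad \cA=-\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\qquad
\cB=L=\begin{bmatrix}0\\1\end{bmatrix},\qquad \cC=[-2,\;1],
\]
with $S(x)=-\frac12x^T\cA x\ge0$. Projection with $[1,\,1]^T$ gives $2\dot z=-2z+u$, $y=-z$. The constant solution $z=1$, $u=2$ has $uy=-2$ and violates \eqref{eq:diss} for every choice of storage function.
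\end{remark}

\section{Consequences for the unreduced FEM model}\label{sec:dae}

The coordinates in \eqref{eq:reg} also give Theorems~5, 6, 7 and~9 of \cite{KRS}. As in that paper, \eqref{eq:reg} is said to have \emph{tractability index one} if $\cE_r-J\Pi$ is everywhere nonsingular. Here $\Pi=\diag(0,I)$ projects onto $\ker\cE_r$, and $J$ is the Jacobian of the right-hand side with respect to $(x,w)$. The product $J\Pi$ involves only the derivative with respect to $w$, which always exists.

\begin{theorem}\label{thm:dae}
Let Assumptions~\ref{ass:model} and~\ref{ass:fem} hold.
\begin{enumerate}[a)]
\item The FEM model \eqref{eq:fem} and the regularized DAE \eqref{eq:reg} are passive.
\item The DAE \eqref{eq:reg} has tractability index one.
\item There is a constant nonsingular matrix $W$ such that, for all $x$,
\[
W^T\cE_rW=\diag(I,I,0),\qquad W^T\cA_r(x)W=\diag(A_{11}(x),0,-I),
\]
with $A_{11}(x)$ negative definite.
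\end{enumerate}
\end{theorem}

\begin{proof}
a) For a solution of either system, the component $x$ satisfies the state equation in \eqref{eq:ode}. By \eqref{eq:structure} and $L^T\cB=R^{-1}$, the output is
\begin{equation}\label{eq:output}
y=R^{-1}u-L^T\ddt\cE x=R^{-1}u-L^T\bigl(\cA(x)x+\cB u\bigr)=\cC x.
\end{equation}
Theorem~\ref{thm:main} with $U=I$ shows that $S(x)$ is a storage function.

b) The matrix $\cE_r-J\Pi=\left[\begin{smallmatrix}\cE&F^T\\0&D\end{smallmatrix}\right]$ is block triangular with positive definite diagonal blocks.

c) Congruence with $W_0=\left[\begin{smallmatrix}I&0\\-D^{-1}F&D^{-1/2}\end{smallmatrix}\right]$ takes $\cE_r$ to $\diag(\cE,0)$ and $\cA_r(x)$ to $\diag(\cA(x),-I)$. With $P=V-QD^{-1}F$, we have $\cA(x)=-P^TK(Vx)P$. This matrix is negative semidefinite, and its kernel $\{v:\Psi Pv=0\}$ does not depend on $x$. Let the columns of $W_1$ be an $\cE$-orthonormal basis of $\R^{n_1+m}$ whose last vectors span this kernel. Then $W=W_0\diag(W_1,I)$ has the stated properties.
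\end{proof}

\begin{remark}
In \cite[Thm.~6]{KRS}, the last block of $W^T\cA_rW$ is printed as $+I$. It has to be $-I$, since $\cA_r$ is negative semidefinite.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{ass:model} and~\ref{ass:fem}, the ODE form of the quasilinear MQS model satisfies the three identities \eqref{eq:structure}. A projection that acts only on the conducting unknowns preserves each of them, and together they give the dissipation inequality. This proves passivity of the POD-reduced model in 2D and 3D, for every choice of snapshots and every reduced dimension, with the magnetic energy as storage function.

\end{document}
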